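# On the undecidability of global stability for rational difference equations, with applications to maps with a line of fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the difference equation in which each term is a quotient of two affine functions, with nonnegative coefficients, of the previous $k$ terms. We prove that, for one fixed order $k$, no algorithm decides whether the positive equilibrium is globally asymptotically stable, or whether all solutions are bounded. This holds even when the equilibrium is known to be locally exponentially stable and only one rational coefficient varies. For strictly positive coefficients, we prove that the region of global stability cannot be described by finitely many inequalities in polynomials, exponentials and logarithms. As applications, some globally stable equations have no semialgebraic Lyapunov function, and convergence to a line of non-hyperbolic fixed points is undecidable for maps built from exponential and rational functions.

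## 1. Introduction

Difference equations describe iterative algorithms as well as discrete models in the sciences, and the first question about any of them is whether its solutions settle down. Linearization answers it near a hyperbolic fixed point. Far from that point, one usually needs an argument tailored to the equation.

A recent example is the work of Hansen, Vera, Estienne, Ferrer and Piantanida [9] on the calibration algorithm SUCPA. They prove convergence to a line of fixed points for two classes and conjecture it for more. That conjecture follows from known results, since in exponential coordinates SUCPA is Sinkhorn's scaling iteration for a positive matrix [7, 18]. They also point to a wider difficulty: rational difference equations lack an effective general method, and are treated one type at a time. We prove that no such method exists for global stability, even within the most studied class of rational equations.

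### 1.1. Local and global stability of rational equations

The class consists of the *linear fractional equations*

$$x_n=\frac{\alpha+\beta_1x_{n-1}+\dots+\beta_kx_{n-k}}{A+B_1x_{n-1}+\dots+B_kx_{n-k}}\tag{1}$$

with nonnegative coefficients. They are the subject of a long program of Ladas and his collaborators [6, 11, 13]. Two of its central questions are when all solutions are bounded, and when local stability implies global attractivity [5].

For $k=2$, long-standing conjectures were proved by Nussbaum [17] and Merino [14]. Basu and Merino [2] showed that, when all six coefficients are positive, every solution converges to the equilibrium or to a solution of period two. Global attractivity is then a semialgebraic condition on the coefficients. For general order, Hogan and Zeilberger [10] gave a procedure that searches for a proof of global stability, with no guarantee of success.

Theorem 4.1 below shows that both questions are undecidable at a fixed order. It also shows that the semialgebraic description available in order two has no analogue in general, even for positive coefficients.

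### 1.2. Difference equations as computing devices

Piecewise affine maps can simulate Turing machines [16], and so can analytic maps [12], even in the presence of errors [8]. The closest earlier results are the undecidability theorems for global stability of piecewise affine systems [3] and saturated linear systems [4]. Those systems have exact switches and a separately chosen rule for each coordinate. Equation (1) has neither.

We use several known ideas. Counter machines are due to Minsky [15]. Taking logarithms to approximate a subtraction-free rational map by a piecewise linear one is the method of ultradiscretization [20]. Storing a network along one delay line is familiar in reservoir computing [1], and we keep the connections apart by means of a Sidon set.

The main difficulty is that stability concerns *all* initial conditions. Most of them encode nothing, and (1) does not tell a term which role it should play. We construct an equation in which a solution can avoid converging only by arranging itself into a working copy of a given network. The network can then sustain the solution only by completing a given computation again and again.

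Section 2 defines the equation associated with a network, and Section 3 studies all its solutions. Section 4 treats counter machines and proves the main theorem. Section 5 gives applications, and Section 6 concludes.

## 2. The linear fractional map

From now on $\alpha=A=1$ and $\sum_iB_i>0$, so that (1) has exactly one positive equilibrium $\bar x$. Initial values are positive. The equation is *globally asymptotically stable* (GAS) if $\bar x$ is Lyapunov stable and every solution converges to it.

We write $u\vee v$ and $u\wedge v$ for the maximum and minimum, and $u\ominus v=\max(u-v,0)$. Logarithms are in base 2, and $\log^+x=0\vee\log x$. An empty maximum is $0$.

**Definition 2.1.** A *program* is a finite ordered list of *registers*, one of which is the *flag* $f$. Each register $r$ has a set $I(r)$ of other registers, which may also contain a symbol $M$, and a set $J(r)$ of other registers. Each $q\in J(r)$ carries an integer *bias* $K_{q,r}\ge0$. In one *round*, the registers are overwritten in order by

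$$r\leftarrow\Big(r\vee\max_{q\in I(r)}q\Big)\ominus\max_{q\in J(r)}\,(q\ominus K_{q,r}).\tag{2}$$

An *$E$-run* is a finite or infinite sequence of rounds $t=0,1,\dots$ such that:

- $M$ has a value $M_t\ge0$ in round $t$, and $|M_{t+1}-M_t|\le E$;
- at the end of round $t$ all registers lie in $[0,M_t+E]$;
- for $t\ge1$, each assignment (2) is made with an error of at most $E$.

The *graph* of a program is the program without the values of its biases.

Fix a program. We place an *anchor* at $0$ and two *sentinels* at $s_1=1$, $s_2=10$. The registers go, in order, at $10^2,10^3,\dots$, and three *guards* $g_1,g_2,g_3$ go at the next three powers of ten. All these integers are *nodes*. The order of the equation is $k=10g_3$.

The residues $0,\dots,k-1$ modulo $k$ are *cells*. A cell is *far* if it is not a difference of two nodes. It is *near* if it is such a difference but is not a node. Far and near cells form the *background*.

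**Lemma 2.2.**

1. The differences $r-q$ of distinct nodes are pairwise incongruent modulo $k$.
2. If $r,r'$ are nonzero nodes and $q$ is a node different from both, then $\pm(r+r'-q)$ is far.
3. If $p$ is near, then $p-s_1$ and $p-s_2$ are background cells, and $p-s$ is far for some sentinel $s<p$.

*Proof.* A sum of at most three nodes is smaller than $k$, and its decimal expansion determines its nonzero summands. This gives item 1. A congruence $r+r'+q'\equiv q+q''$ between nodes, with $r,r'\ne0$, forces $\{q,q''\}=\{r,r'\}$. This gives item 2.

If $p-s_l$ were a node, then $p$ would be a node or, by item 2, far. Finally, write $p\equiv r-q$ with $q\ne0$ and $q\neq r$. If $r\ne s_1$, then $p-s_1\equiv-(q+s_1-r)$ is far, and $p>1$. If $r=s_1$, then $p-s_2$ is far in the same way, and $p=k+1-q>10$. ∎

The following constants depend only on the graph:

$$H=10^6k,\quad\kappa=\frac1{H^2},\quad\rho=\frac{\kappa}{1000k},\quad\theta=\frac{\rho}{100H^2},\quad\Gamma=\frac{10k}{\kappa\theta},\quad\omega=\frac1{1000k\Gamma^2}.$$

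An *edge* $q\to r$ between distinct nodes corresponds to the delay $i\in\{1,\dots,k-1\}$ with $i\equiv r-q$. By Lemma 2.2, different edges have different delays.

**Definition 2.3.** Let $Y\ge1/\omega$ and $0\le\varepsilon\le1$. Define weights $a_i,b_i,c_i$ by the following table. All other weights are zero.

| Delay $i$ | Weight |
|---|---|
| $k$ | $a_i=8$ |
| any far cell | $c_i=1/k$ |
| $g_l\to0$, for $l=1,2,3$ | $c_i=H$ |
| $0\to s_l$, for $l=1,2$ | $a_i=\rho$ |
| $0\to g_l$, for $l=1,2$ | $c_i=\theta\omega$ |
| $s_l\to g_l$, for $l=1,2$ | $b_i=\omega$ |
| $f\to g_3$ | $b_i=1/Y$ |
| $q\to r$, for $q\in I(r)$, where $M$ means the anchor | $a_i=\omega$ |
| $q\to r$, for $q\in J(r)$ | $b_i=\omega2^{-K_{q,r}}$ |

The *equation of the program* is

$$x_n=\frac{C_n+N_n}{C_n+D_n},\tag{3}$$

where, with sums over $1\le i\le k$,

$$N_n=\sum a_ix_{n-i},\quad D_n=\sum b_ix_{n-i},\quad C_n=o_n+\sum c_ix_{n-i},\quad o_n=1+\varepsilon\sum x_{n-i}.$$

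This is (1) with $\beta_i=\varepsilon+c_i+a_i$ and $B_i=\varepsilon+c_i+b_i$. Directly from (3),

$$-\frac{D_n}{C_n}\le x_n-1\le\frac{N_n}{C_n},\qquad x_n<\tfrac12\ \Longrightarrow\ D_n>C_n.\tag{4}$$

If $Z$ bounds the $k$ terms preceding $x_n$, then

$$N_n\le8x_{n-k}+3\rho Z\le9Z,\qquad D_n\le k\omega Z.\tag{5}$$

For $\varepsilon>0$ we have $N_n/C_n\le8/\varepsilon$. After discarding the initial values we may therefore assume that $\varepsilon x_n\le9$ for all $n$. We do so throughout, which gives $1\le o_n\le10k$.

## 3. General properties of the map

### 3.1. Fixed point analysis

**Lemma 3.1.** The equilibrium of (3) is locally exponentially stable, with all characteristic roots in the open unit disc. If $k$ consecutive terms lie in $[\frac12,4]$, then all later terms are within $36/H$ of $1$ and converge to $\bar x$. Every solution that is eventually at most $4$ converges to $\bar x$.

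*Proof.* Let $\varphi$ be the right side of (3), as a function on $[\frac12,4]^k$. Its denominator $\Delta$ satisfies $\Delta\ge\frac12\sum B_i\ge H$. Since $\sum|\beta_i-B_i|\le9$, we have $|\varphi-1|\le36/H$ and

$$\sum_i|\partial_i\varphi|=\frac1\Delta\sum_i|\beta_i-\varphi B_i|\le\frac9H+2|\varphi-1|\le\frac12.$$

Also $|\bar x-1|\le3/H$, by (4) and (5). Hence $|x_n-\bar x|\le\frac12\max_i|x_{n-i}-\bar x|$ in this box, and the first two claims follow. A solution that is eventually at most $4$ is eventually at least $1-4k\omega\ge\frac12$. ∎

### 3.2. Locked rounds

Given an index $n_0$, we cut a solution into *rounds* by writing $x_t(p)=x_{n_0+tk+p}$ for $0\le p<k$. The value of the anchor is $X_t=x_t(0)$. The cells are updated in increasing order. When the cell $p$ is updated, the delay $i$ reads the latest value of the cell $p-i$.

**Lemma 3.2.** Let $p$ be a background cell, and let $Z$ bound the $k$ terms preceding $x_t(p)$. Assume that $X_t\ge\kappa Z$. If $p$ is near, assume also that $x_t(s)\ge\kappa\theta Z$ for the sentinels $s<p$. Then $x_t(p)\le\Gamma$.

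If moreover $Z\ge1/(k\omega)$, and the background terms among those $k$ terms are at most $\Gamma$, then $|x_t(p)-1|\le1/100$.

*Proof.* A far cell reads $X_t$ with weight $c_p=1/k$, so $C_n\ge\kappa Z/k$. By Lemma 2.2(3), a near cell reads a sentinel of the same round with that weight, so $C_n\ge\kappa\theta Z/k=10Z/\Gamma$. The first claim follows from (4) and (5).

Now make the additional assumptions. For far $p$, both $N_n$ and $D_n$ are at most $8\Gamma+3\rho Z\le4\rho Z$, so $|x_t(p)-1|\le0.004$. For near $p$, the two delays of weight $\rho$ read background cells. Thus $N_n$ and $D_n$ are at most $9\Gamma+k\omega Z\le Z/(100\Gamma)$, so $|x_t(p)-1|\le0.001$. ∎

**Definition 3.3.** Round $t$ is *locked* if:

- (L1) its background terms are within $1/100$ of $1$;
- (L2) all its terms are at most $20X_t$;
- (L3) $x_t(g_1),x_t(g_2)\le\frac12$ and $x_t(g_3)\le1.1$.

**Lemma 3.4.** Let round $t$ be locked, with $X_t\ge\omega^{-2}$. Then round $t+1$ is locked, and the following hold.

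1. $X_t/H\le X_{t+1}\le9X_t$. If $x_t(g_3)\ge0.9$, then $X_{t+1}\le X_t/2$. If the three guards of round $t$ are at most $1/(10H)$ and $20k\varepsilon X_t\le1$, then $X_{t+1}\ge3X_t/2$.
2. In round $t+1$, the guards $g_1,g_2$ are at most $1/(10H)$. The guard $g_3$ is at least $0.9$ if $x_{t+1}(f)\le Y$, and at most $1/(10H)$ if $x_{t+1}(f)\ge40H^2Y$.
3. With $M_t=\log X_t$ and register values $\log^+x_t(r)$, the two rounds obey the rules of an $E$-run, where $E=\lceil\log(4H/\omega)\rceil$.

Note that $E$ depends only on the graph.

*Proof.* Write $X,x(p)$ for the values of round $t$, and $X',x'(p)$ for those of round $t+1$. When a node $r$ is updated, a delay $i<k$ reads a node $q$ only if it is the delay of $q\to r$. All other delays $i<k$ read background cells. Apart from $a_k$ and the three weights $H$, the weights add up to less than $3/2$.

The only weighted edges into the anchor come from the guards. With $G=x(g_1)+x(g_2)+x(g_3)\le2.1$, we obtain

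$$\frac{8X}{o_n+HG+2}\le X'\le1+\frac{8X+1}{1+HG}.$$

This gives item 1, since $o_n\le2$ in its last case. It also gives $X'\ge3.6X/H$.

Put $Z=20(X\vee X')\le180X$. Then $X'\ge\kappa Z$ and $Z\ge1/(k\omega)$. We prove (L1) and (L2) by induction along the round.

When a node $r\ne0$ is updated, the delays of weight $H$ read the far cells $r+g_l$. Therefore $C_n\ge2.9H$ and

$$x'(r)=\frac{h+8x(r)+\sum_{q\to r}(c_i+a_i)\,\hat x(q)}{h'+\sum_{q\to r}(c_i+b_i)\,\hat x(q)},\qquad2.9H\le h,h'\le3.1H.\tag{6}$$

Here $i$ is the delay of $q\to r$, and $\hat x(q)$ is the latest value of $q$. By (4) and (5),

$$x'(r)\le1+\frac{160X+3\rho Z}{2.9H}\le\frac{72X}H\le20X'.$$

For a sentinel, (6) gives $x'(s_l)\ge\rho X'/(3.1H)\ge\kappa\theta Z$. So Lemma 3.2 applies to each background cell when its turn comes. This completes the induction.

For $l=1,2$, formula (6) gives

$$x'(g_l)\le\frac{4H+\theta\omega X'}{\omega\,x'(s_l)}\le\frac{12.4H^2}{\omega\rho X'}+\frac{3.1H\theta}{\rho}\le\frac1{10H},$$

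because $X'\ge\omega^{-2}/H$ and $\omega\le\theta^2$. For the third guard it gives

$$x'(g_3)=\frac{h+8x(g_3)}{h'+x'(f)/Y}.$$

Item 2 and (L3) follow.

Finally, let $r$ be a register. The numerator of (6) is between $\omega$ and $4H$ times $1\vee x(r)\vee\max_{q\in I(r)}\hat x(q)$. The denominator is between $\omega$ and $4H$ times $1\vee\max_{q\in J(r)}2^{-K_{q,r}}\hat x(q)$. Taking $\log^+$ of the quotient gives (2) with error at most $E$. The other rules of a run follow from item 1 and (L2). ∎

### 3.3. Records

A term $x_n$ is a *record* if $x_n>4\vee(Z/2)$, where $Z$ is the maximum of the $4k$ preceding terms. A solution with finitely many records is eventually at most $4$, so it converges by Lemma 3.1. The next lemma is what controls arbitrary initial conditions.

**Lemma 3.5.** If $x_n$ is a record, then $Z>Y/2$, and the $k$ terms preceding $x_n$ form a locked round whose anchor is at least $Y/40$.

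*Proof.* Take $n_0=n$, so that $X_0=x_n$ and $Z$ bounds rounds $-4,\dots,-1$. Since $x_n-1\ge3Z/8$, (4) and (5) give $C_n\le24$. Hence the guards of round $-1$ are at most $24/H<\frac12$. Applying (4) and (5) to one of them gives $k\omega Z>1$.

For $t=0,-1,-2$ we now have

$$X_t\le1+8X_{t-1}+3\rho Z\le8X_{t-1}+4\rho Z.$$

Therefore $X_{-1}\ge Z/20$, $X_{-2}\ge Z/200$ and $X_{-3}\ge Z/2000$. It follows that $C_{n-k}\le9Z/(X_{-1}-1)\le200$, so the guards of round $-2$ are also below $\frac12$. By Lemma 3.2, the far cells of rounds $-3,-2,-1$ are at most $\Gamma$.

Consider the update of a guard $g$ in round $t\in\{-2,-1\}$, at time $m$. By (4), $D_m>C_m$. Exactly one edge with $b_i>0$ ends at $g$. Any other such edge $q\to r$ has $q\ne0$ and $r\notin\{q,g\}$, so its delay reads the far cell $g+q-r$. These other delays contribute at most $k\omega\Gamma\le\frac12$ to $D_m$.

The edge ending at $g$ thus contributes more than $C_m-\frac12$. For the three guards this gives

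$$x_t(s_1),\,x_t(s_2)>\theta X_t\ge\kappa\theta Z,\qquad x_t(f)>Y/2.$$

In particular $Z>Y/2$ and $X_{-1}\ge Y/40$.

The first part of Lemma 3.2 now bounds the whole background of rounds $-2$ and $-1$ by $\Gamma$. The second part gives (L1) in round $-1$. Condition (L2) follows from $Z\le20X_{-1}$, and (L3) was shown above. ∎

## 4. The case of counter machines

### 4.1. Main results

#### 4.1.1. About global stability

**Theorem 4.1.** Let $W\subset\mathbb N$ be computably enumerable. There are positive integers $k$, $j\le k$ and $U$, nonnegative rationals $\beta_i,B_i$, and a rational $\omega>0$ with the following property. For $e\in\mathbb N$ and $0\le\varepsilon\le1$, consider

$$x_n=\frac{1+\sum_{i=1}^k(\beta_i+\varepsilon)x_{n-i}}{1+\lambda_ex_{n-j}+\sum_{i=1}^k(B_i+\varepsilon)x_{n-i}},\qquad\lambda_e=\omega\,2^{-2^eU}.\tag{7}$$

1. The positive equilibrium is always locally exponentially stable.
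2. If $e\notin W$, the equation is GAS for every $\varepsilon\in[0,1]$.
3. If $e\in W$, there is a nonempty open set of initial conditions whose solutions are unbounded for $\varepsilon=0$, and do not converge for any sufficiently small $\varepsilon>0$.

The proof is given in Section 4.2, after two auxiliary constructions.

#### 4.1.2. Auxiliary functions and their properties

We use the following form of Minsky's theorem [15]. There is a machine with states $1,\dots,m$, where $m\ge2$, and nonnegative integer counters $\gamma_1,\dots,\gamma_d$. Started in state $1$ with counters $(e,0,\dots,0)$, it reaches the halting state $m$ if and only if $e\in W$. Each move depends only on the *case* $\sigma=(q,O)$, where $q$ is the state and $O=\{i:\gamma_i=0\}$. The move sets the state to $q'(\sigma)$ and adds $\Delta_i(\sigma)\in\{-1,0,1\}$ to $\gamma_i$. In state $m$ nothing changes.

Put

$$w=2^e,\qquad L=8m,\qquad\delta=\frac1{100(m+d)}.$$

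We define a map $F$ of nonnegative variables $\mathbf y=(z,y_0,\dots,y_d)$ and $\nu$. The number $\zeta=z\vee w$ is a scale, and a configuration is encoded by $y_0\approx q\zeta$ and $y_i\approx2^{-\gamma_i}\zeta$. The variable $\nu$ permits a restart.

For each case $\sigma=(q,O)$, define a mismatch and a penalty by

$$\eta_\sigma=|y_0-q\zeta|+\sum_{i\in O}(\zeta\ominus y_i)+\sum_{i\notin O}(2y_i\ominus\zeta),\qquad\pi_\sigma=L(10\eta_\sigma\ominus\zeta).$$

Here and below $1\le i\le d$. One move of the machine is represented by $\mathbf y^+$, where

$$z^+=4\zeta,\qquad y_0^+=\max_\sigma\big(4q'(\sigma)\zeta\ominus\pi_\sigma\big),\qquad y_i^+=L\zeta\wedge\max_\sigma\big(2^{2-\Delta_i(\sigma)}y_i\ominus\pi_\sigma\big).$$

The restart is governed by

$$\nu^+=(8\nu\ominus\zeta)\wedge4\zeta,\qquad\chi=\nu^+\wedge\max_{\sigma=(m,O)}(\zeta\ominus\pi_\sigma),\qquad\tau_l=(3\chi\ominus l\zeta)\wedge\zeta\quad(l=0,1,2).$$

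Finally, let $\mathbf y^0=(w,w,1,w,\dots,w)$, and define, componentwise,

$$F(\mathbf y,\nu)=\Big((\mathbf y^+\ominus L\tau_1)+(\mathbf y^0\wedge\tau_1),\ \ (\nu^+\ominus4\tau_0)+(w\wedge\tau_2)\Big).$$

This is a fixed expression in the variables and the constants $1,w$, using only $+,\ominus,\vee,\wedge$. A *$\delta$-orbit* is a sequence of nonnegative vectors, each within $\delta$, in the maximum norm, of the image under $F$ of the preceding one.

**Lemma 4.2.** If $e\notin W$, then $z$ grows exponentially along every infinite $\delta$-orbit. If $e\in W$, the $\delta$-orbits that start within $\delta$ of $(\mathbf y^0,w)$ are uniformly bounded.

*Proof.* Suppose that $\mathbf y$ is within $\delta$ of $\mathbf y^0$ at some time, which we call $0$. Let $(q,\gamma)$ be the configuration of the machine after $t$ moves. We claim that, up to and including the halting time,

$$|y_0-q\zeta|\le(m+1)\delta,\qquad\Big|\frac{\zeta}{4^tw}-1\Big|\le(2-2^{-t})\delta,\qquad\Big|\frac{2^{\gamma_i}y_i}{4^tw}-1\Big|\le(2-2^{-t})\delta.\tag{8}$$

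This holds for $t=0$. If it holds at time $t$, then $2^{\gamma_i}y_i/\zeta$ is within $5\delta$ of $1$. The true case therefore has $\eta_\sigma\le(m+1+5d)\delta\zeta\le\zeta/10$, and so $\pi_\sigma=0$. Every other case has $\eta_\sigma\ge0.4\zeta$. Its penalty is at least $3L\zeta$, and it contributes $0$ to all the maxima.

Before halting we thus have $\chi=0$, and $\mathbf y$ is replaced by $\mathbf y^+$ up to an error $\delta$. The nominal values $4^tw$ and $4^tw2^{-\gamma_i}$ start at no less than $1$ and at least double at each move. The new relative errors are therefore at most $2^{-t-1}\delta$. Also, the new $y_0$ and $\zeta$ are within $\delta$ of $4q'\zeta$ and $4\zeta$. This proves (8).

Let $e\notin W$, and consider any infinite $\delta$-orbit. Suppose that $\tau_1>0$ at some step. Then $\tau_0=\zeta$, and there are two possibilities.

- If $\tau_2=0$, the next value of $\nu$ is at most $\delta$. From then on $\nu^+=\chi=0$ and $\nu\le\delta$.
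- If $\tau_2>0$, then $\tau_1=\zeta$. Since $\mathbf y^+\le L\zeta$ and $\mathbf y^0\le\zeta$, the next $\mathbf y$ is within $\delta$ of $\mathbf y^0$. The machine never halts, so $\chi=0$ from then on.

Hence $\tau_1>0$ at most once. At all other steps the new $z$ is at least $4\zeta-\delta\ge3(z\vee1)$.

Let $e\in W$, and start within $\delta$ of $(\mathbf y^0,w)$. By induction, $\nu\ge\zeta-2\delta$ and $\nu^+=4\zeta$ up to and including the halting time. At that time $\chi=\tau_0=\tau_1=\tau_2=\zeta$, so $F=(\mathbf y^0,w)$ and the argument repeats. Boundedness follows from (8). ∎

It remains to evaluate $F$ by a program. The obstacle is that the old value of $r$ occurs in (2). We remove its effect by first making the program find the level $M/2$.

**Lemma 4.3.** There is a graph, depending only on the machine, with the following property. For every integer $E\ge1$ there are positive integers $U,E_*$ and a choice of biases such that the two statements below hold. One bias equals $2^eU$. The other biases, $U$ and $E_*$ are independent of $e$.

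1. If $e\notin W$, then in every infinite $E$-run with all $M_t\ge E_*$, the flag is eventually at most $E_*$.
2. If $e\in W$, there are a number $M^*$ and continuous functions $u_r(M)\in[0,M/2]$, defined for $M\ge M^*$, with this property. In every $E$-run with all $M_t\ge M^*$ whose registers start within $1$ of $u_r(M_0)$, the flag is at least $M_t/4$ in each round $t\ge1$.

*Proof.* The constants in $O(E)$ will depend only on the graph. This is possible because (2) is 1-Lipschitz in each occurrence of an input, whatever the biases are.

*Complements and constants.* If $I(r)=\{M\}$, the first bracket of (2) is $M+O(E)$. Thus, up to $O(E)$, we can compute $M$, a complement $M\ominus u$, and a constant $M\wedge K=M\ominus(M\ominus K)$.

*Halving.* The first three registers perform

$$Q_1\leftarrow M\ominus Q,\qquad Q_2\leftarrow M\ominus Q_1,\qquad Q\leftarrow M\ominus\big(Q_2\vee(Q_1\ominus K)\big).$$

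Let $\xi_t=Q-M_t/2$ at the end of round $t$. Then

$$\big|\xi_{t+1}-\min(-\xi_t,\ \xi_t+K)\big|\le E_1$$

for a positive integer $E_1=O(E)$ that is independent of $K$. Take $K=2E_1$. We always have $\xi_{t+1}\le2E_1$. If $\xi_t\le-E_1$, then $\xi_{t+1}\ge\xi_t+E_1$. If $-E_1\le\xi_t\le2E_1$, then $\xi_{t+1}\ge-3E_1$. So the interval $[-3E_1,2E_1]$ is invariant, and every infinite run enters it. From then on $Q=\mu+O(E)$, where $\mu=M/2$.

*Subtraction.* A *difference register* has $I(r)=\{u,Q\}$ and $J(r)=\{v,Q\}$, with zero biases. Once $Q=\mu+O(E)$, each value assigned to it is at most $M-Q+O(E)=\mu+O(E)$. In all later rounds, which we call *settled*, its old value is dominated by $Q$ up to $O(E)$. It then computes

$$(u\vee\mu)\ominus(v\vee\mu)+O(E).$$

A complement, a difference register with $v=Q$, and another complement transform $u$ successively into $M\ominus u$, $\mu\ominus u$ and $\mu+(u\wedge\mu)$. Applying a difference register to two such outputs gives $(u\wedge\mu)\ominus(v\wedge\mu)$. On $[0,\mu]$ we then also obtain

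$$u\wedge v=u\ominus(u\ominus v),\qquad u\oplus v:=\mu\wedge(u+v)=\mu\ominus((\mu\ominus u)\ominus v),\qquad u\vee v=v\oplus(u\ominus v).$$

Hence, in settled rounds, any fixed expression in $\oplus,\ominus,\vee,\wedge$ and $\mu$ can be evaluated with error $O(E)$. Its inputs and constants are truncated at $\mu$.

*The program.* The last registers are difference registers that store a vector $\mathbf v$ of the dimension of $(\mathbf y,\nu)$, a number $\ell$, and the flag. Their new values are first computed in earlier registers and then copied.

The new $\mathbf v$ is given by the expression for $F$, with $\oplus$ in place of $+$ and with constants $U,2^eU$ in place of $1,w$. Each constant comes from a single bias.

Choose an integer $R\ge1$, depending only on the expression, such that every subexpression is at most $R$ times the sum of the variables and the two constants. The program also evaluates

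$$\Sigma=\mu\wedge R(\|\mathbf v\|_1+U+2^eU),\qquad\psi=(\ell\wedge\mu)\ominus(\mu\ominus\ell),\qquad\ell^+=\Sigma\vee(\psi\oplus\psi),$$

and sets $\ell\leftarrow\ell^+$ and $f\leftarrow\mu\ominus\ell^+$. The symbols $\Sigma,\psi,\ell^+$ denote the exact values of these expressions.

Let the integer $E_2=O(E)$, with $E_2\ge E$, bound the errors of all these evaluations in a settled round. Choose $U\ge E_2/\delta$ and $E_*=16E_2$. If $\Sigma<\mu$ in a settled round, no truncation affects $\mathbf v$. By homogeneity, $\mathbf v/U$ then makes one step of a $\delta$-orbit.

*Item 1.* The registers are at most $M_0+(t+1)E$ in round $t$. By Lemma 4.2, we cannot have $\Sigma<\mu$ in all settled rounds. So $\ell^+=\mu$ in some settled round. In the next round $\ell\ge\mu-2E_2\ge3\mu/4$, whence $\psi\ge\mu/2$ and again $\ell^+=\mu$. This persists, and $f\le E_2$ forever.

*Item 2.* Take the starting values $Q=M_0/2$, $\mathbf v=U(\mathbf y^0,w)$, and $0$ for the other registers. If $M^*$ is large, all difference registers start below $M_0/2$, so every round $t\ge1$ is settled.

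By Lemma 4.2, there is a constant $R'$ that bounds $R(\|\mathbf v\|_1+U+2^eU)$ as long as $\mathbf v/U$ follows a $\delta$-orbit. Take also $M^*\ge8(R'+E_2)$. By induction, $\Sigma\le R'<\mu$, $\ell\le R'+E_2\le\mu/2$ and $\psi=0$. Therefore $f\ge\mu-R'-E_2\ge M_t/4$. ∎

### 4.2. Proof of the main result

*Proof of Theorem 4.1.* We make the choices in the following order. Lemma 4.3 gives a graph. The graph determines $k,H,\omega$ and the number $E$ of Lemma 3.4. Then Lemma 4.3 gives $U$, $E_*$ and the biases. Finally we set

$$X_*=\omega^{-2}\vee2^{E_*},\qquad Y=40H^3X_*.$$

The equation of the program has rational weights. Only one of them depends on $e$, and it equals $\lambda_e$. So the equation has the form (7), and item 1 is Lemma 3.1.

*The case $e\notin W$.* It suffices to show that every solution has finitely many records. Suppose that a solution has a record. Lemma 3.5 gives a locked round, which we renumber as round $0$, with $X_0\ge H^3X_*$.

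Suppose that $X_t\ge X_*$ for all $t\ge0$. By Lemma 3.4, all rounds are locked and define an infinite $E$-run. By Lemma 4.3, eventually $x_t(f)\le2^{E_*}\le Y$. Then $x_t(g_3)\ge0.9$ and $X_{t+1}\le X_t/2$ for all large $t$, a contradiction.

Let $T$ be the first round with $X_T<X_*$. Rounds $0,\dots,T$ are locked, and the anchor falls by a factor of at most $H$ per round. Hence $T\ge4$, and all terms of rounds $T-3,\dots,T$ are smaller than $20H^3X_*=Y/2$. By Lemma 3.5 the next term is not a record, so it too is smaller than $Y/2$. By induction there are no further records.

*The case $e\in W$.* Put

$$X^*=\omega^{-2}\vee2^{M^*}\vee(40H^2Y)^4,$$

and let $0\le\varepsilon\le1/(20kHX^*)$. Consider the initial rounds in which:

- $X^*<X_0<2X^*$;
- the background cells and sentinels differ from $1$ by less than $1/100$;
- the guards are smaller than $1/(10H)$;
- $|\log^+x_0(r)-u_r(\log X_0)|<1$ for every register $r$.

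They form a nonempty open set of locked rounds, and they satisfy the convention $\varepsilon x_n\le9$.

We claim that every round is locked, has $X_t\ge X^*$, and has its guards at most $1/(10H)$. Assume this up to round $t$, and apply Lemma 3.4. If $\varepsilon=0$ or $X_t\le HX^*$, then $X_{t+1}\ge3X_t/2$. Otherwise $X_{t+1}\ge X_t/H\ge X^*$. In both cases Lemma 4.3 gives

$$x_{t+1}(f)\ge X_{t+1}^{1/4}\ge40H^2Y.$$

So the three guards are again at most $1/(10H)$, and the claim follows.

The anchor stays above $X^*$ while the background stays near $1$, so the solution does not converge. For $\varepsilon=0$ we have $X_t\ge(3/2)^tX_0$. ∎

## 5. Applications

In this section $W$ is a fixed computably enumerable set that is not decidable, so its complement is not computably enumerable. The order $k$ is the one given by Theorem 4.1.

### 5.1. Application to stability criteria

**Corollary 5.1.** For equation (1) of order $k$ with nonnegative rational coefficients, no algorithm decides whether it is GAS, and no algorithm decides whether all its solutions are bounded. Both statements remain true for equations whose equilibrium is locally exponentially stable.

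*Proof.* For (7) with $\varepsilon=0$, each property is equivalent to $e\notin W$. ∎

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. This holds for the real field itself [19] and for the real field with the exponential function [21].

**Corollary 5.2.** The set of $(\beta,B)\in(0,\infty)^{2k}$ for which (1) is GAS is not definable in any o-minimal expansion of the real field. In particular, it is not given by finitely many inequalities in polynomials, exponentials and logarithms.

*Proof.* Suppose it were definable. Replace $\lambda_e$ in (7) by a real parameter $\lambda>0$. The set of $\lambda$ for which the equation is GAS for all $\varepsilon\in(0,1]$ would be a finite union of points and intervals. It contains $\lambda_e$ exactly when $e\notin W$. Since $\lambda_e$ decreases to $0$, the set $W$ would be finite or cofinite, a contradiction. ∎

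### 5.2. Application to Lyapunov functions and numerical evidence

Let $\mathbf T$ be the map that advances $k$ consecutive terms of (1) by one step. By a *Lyapunov function* we mean a continuous function $V$ on $(0,\infty)^k$, with compact sublevel sets, such that for some $p\ge1$ we have $V\circ\mathbf T^p<V$ away from the equilibrium. Its existence forces all solutions to converge.

**Corollary 5.3.** Consider (7) with $\varepsilon=0$.

1. For some $e$, the equation is GAS but has no semialgebraic Lyapunov function.
2. For every computable $R:\mathbb N\to\mathbb N$ there is an $e$ such that all solutions with initial values in $[0,R(e)]$ converge, although some solutions are unbounded.

*Proof.* Fix $p$ and the form of a semialgebraic description of $V$, with unknown real coefficients. The existence of a Lyapunov function of that form is decidable by Tarski's theorem [19]. So the set of $e$ that admit one of some form is computably enumerable. It is contained in the complement of $W$ and cannot equal it. This proves item 1.

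By Lemma 3.1 and compactness, all solutions from $[0,R(e)]^k$ converge exactly when some iterate of $\mathbf T$ maps this box into $(\frac12,4)^k$. The set of such $e$ is therefore computably enumerable. It contains the complement of $W$, so it must also meet $W$. ∎

### 5.3. Application to maps with a line of fixed points

The SUCPA map of [9] has four features:

- it is subtraction-free rational in exponential coordinates;
- it commutes with translations along $\mathbf 1=(1,\dots,1)$;
- its fixed points form one line with that direction;
- on that line its Jacobian has $1$ as a simple eigenvalue, and all other eigenvalues lie in the open unit disc.

**Corollary 5.4.** For maps of $\mathbb R^{k+1}$ with rational coefficients and these four features, no algorithm decides whether every orbit converges to a fixed point.

*Proof.* Write (7) with $\varepsilon=0$ in the form (1), and take, in logarithmic coordinates, the map

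$$(v_0,\dots,v_k)\longmapsto\Big(v_0,\ v_0\,\frac{v_0+\sum_i\beta_iv_i}{v_0+\sum_iB_iv_i},\ v_1,\dots,v_{k-1}\Big).$$

It is homogeneous of degree one, $v_0$ is constant, and the ratios $v_i/v_0$ evolve by $\mathbf T$. The four features follow, using Lemma 3.1. Every orbit converges if and only if $e\notin W$. ∎

SUCPA also has a positive Jacobian everywhere. Corollary 5.4 shows that a general convergence test needs some further hypothesis of this kind.

## 6. Conclusions

We have shown that global stability and boundedness are undecidable for a single linear fractional difference equation with nonnegative coefficients. The order is fixed, one coefficient varies, and the equilibrium is locally exponentially stable. For strictly positive coefficients, the region of global stability has no o-minimal description.

Two questions remain open here. First, our order $k$ is enormous, and the construction says nothing about order three. We do not know the least order at which undecidability appears. Second, Corollary 5.2 excludes explicit criteria for strictly positive coefficients, but it does not exclude an algorithm for individual equations of that kind.
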